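# Equivalence of Probabilistic and Deterministic Instrumental Variable Models by Moving Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent variable may fix the behaviour of a unit or leave it random. The main theorem of Ramsahai (2012) is an equality of convex hulls, which says that the choice has no observable consequence in the binary instrumental variable model. A proof is given here which rests on one comparison of signs. The distribution in one arm is turned into the distribution in the other by moving probability mass, and each portion of mass behaves as a deterministic unit. No separating hyperplanes, induction over coordinates or product weights are needed. The same proof covers the model with monotonicity. A variation yields the instrumental inequality and the sharp causal bounds without polyhedral computation.

**Keywords:** instrumental variables, convex polytope, maximal coupling, instrumental inequality, causal bounds

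## 1. Introduction

Models which differ in their latent structure can agree on everything observable. An example is the *instrumental variable* (IV) model for an instrument $A$, a treatment $B$, an outcome $C$ and a latent confounder $U$, in which $U\perp\!\!\!\perp A$ and $C\perp\!\!\!\perp A\mid(B,U)$. In its deterministic version, $B$ is a function of $(A,U)$ and $C$ is a function of $(B,U)$. That version was used by Pearl (1995) to obtain the instrumental inequality

$$\max_b\sum_c\max_a \mathrm P(C=c,B=b\mid A=a)\le 1, \tag{1}$$

and by Balke and Pearl (1997) to bound the effect of $B$ on $C$.

Theorem 1 of Ramsahai (2012) shows that, for binary variables, dropping determinism adds no observable distributions. Its proof follows Dawid (2003) and tests the two models against every half space. A shorter route is the mapping theorem for multi-affine functions (Zadeh and Desoer, 1963), which can be proved by replacing each parameter with an independent Bernoulli variable. The same idea of absorbing noise into the latent variable appears in Fine (1982) and Druzdzel and Simon (1993).

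These arguments randomize or round the parameters. The argument described in §2 compares the two arms of the study instead. It is given in full, in one paragraph, in Appendix B and is compared with the earlier proofs in §3. Constraints and bounds are derived in §4, monotonicity is treated in §5 and a numerical check is made in §6. Symbols are collected in Appendix A.

**Example 1** *For some value of $U$, suppose that treatment is taken with probability $0.2$ in arm 1 and $0.6$ in arm 2. Suppose that recovery has probability $1/2$ without treatment and $3/4$ with it. The expected counts among 20 units are*

| | untreated, ill | untreated, recovered | treated, ill | treated, recovered |
|---|---|---|---|---|
| arm 1 | 8 | 8 | 1 | 3 |
| arm 2 | 4 | 4 | 3 | 9 |

*The second row is obtained from the first by moving eight units from untreated cells to treated cells. No unit changes its outcome while keeping its treatment, so these 20 units form a deterministic IV model.*

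The construction in Example 1 is the classical maximal coupling (Lindvall, 1992). Its closest use for instruments is in Kitagawa (2015, Proposition 1.1), where a deterministic model is built from observed distributions which satisfy the constraints of monotonicity; see also Imbens and Rubin (1997). A change in the probability of treatment is also used as a share of compliers by Small et al. (2017) and de Paula and Tamer (2026). The observation made here is that, given $U$, the constraints of monotonicity always hold in one direction or the other, and that this alone proves the theorem.

## 2. Moving Mass in the Instrumental Variable Model

Let $A\in\{1,2\}$ and $B,C\in\{0,1\}$, with $U$ arbitrary. A value of $U$ determines a vector $\tau=(\eta_0,\eta_1,\delta_1,\delta_2)$ in $\mathcal T=[0,1]^4$, where $\eta_b=\mathrm P(C=1\mid B=b,U)$ and $\delta_a=\mathrm P(B=1\mid A=a,U)$. Write

$$\pi_{1b}=\eta_b,\qquad \pi_{0b}=1-\eta_b,\qquad \theta_{1a}=\delta_a,\qquad \theta_{0a}=1-\delta_a .$$

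A value $i=(c,b)$ of $(C,B)$ is called a *cell*, and $e_i$ is the point mass on it. Given $U$, the distributions over the four cells in arms 1 and 2 are

$$p_{cb}=\pi_{cb}\,\theta_{b1},\qquad q_{cb}=\pi_{cb}\,\theta_{b2}. \tag{2}$$

Equation (2) defines the mapping $\Xi(\tau)=(p,q)$. Let $\hat{\mathcal T}=\{0,1\}^4$, $\mathcal V=\Xi(\mathcal T)$ and $\hat{\mathcal V}=\Xi(\hat{\mathcal T})$. Let $\mathcal H$ and $\hat{\mathcal H}$ be the convex hulls of $\mathcal V$ and $\hat{\mathcal V}$. Since $U\perp\!\!\!\perp A$, both arms are averaged over the same distribution of $U$. Thus $\mathcal H$ and $\hat{\mathcal H}$ are the sets of distributions $\mathrm P(C,B\mid A)$ allowed by the probabilistic and deterministic models respectively.

The theorem states that $\mathcal H=\hat{\mathcal H}$. The reason is that, in passing from $p$ to $q$, Equation (2) does not allow one cell of a treatment to lose mass while the other gains it. Any mass which has to move must therefore change treatment, and a deterministic unit which changes treatment may have any pair of outcomes. This is Theorem 1 in Appendix B.

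For later use, a *plan* from $p$ to $q$ is a non-negative array $w_{ij}$ with row sums $p_i$ and column sums $q_j$. It is *admissible* if $w_{ij}=0$ whenever $i$ and $j$ are distinct cells with the same treatment. One explicit choice of the plan in Appendix B is

$$w_{ii}=\min(p_i,q_i),\qquad w_{ij}=\frac{(p_i-q_i)_+\,(q_j-p_j)_+}{\sum_k(p_k-q_k)_+}\quad(i\ne j), \tag{3}$$

where $x_+=\max(x,0)$ and $0/0=0$. The proof does not need this formula, since any way of filling the deficits from the surpluses will do.

## 3. Comparison with Half Spaces and Product Weights

The half space proof shows that an affine function of $\Xi(\tau)$ is minimised at a vertex, by rounding the four coordinates in turn. It then appeals to the representation of a polytope as an intersection of half spaces. It does not produce a mixture of deterministic units.

The shortest earlier proof known to me takes independent Bernoulli variables $X_k$ with means $\tau_k$. Each component of $\Xi$ is a product of affine functions of distinct coordinates, so

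$$\Xi(\tau)=\mathrm E\,\Xi(X)=\sum_{x\in\hat{\mathcal T}}\Big\{\prod_{k=1}^4\tau_k^{x_k}(1-\tau_k)^{1-x_k}\Big\}\,\Xi(x). \tag{4}$$

The proof in Appendix B is not shorter in print than Equation (4). It is simpler in three other respects.

First, it uses less about the model. Equation (4) depends on the exact multi-affine form of $\Xi$. Appendix B needs only that $p$ and $q$ are distributions with

$$(p_{0b}-q_{0b})(p_{1b}-q_{1b})\ge0,\qquad b=0,1. \tag{5}$$

This holds on a six-dimensional set, whereas $\mathcal V$ has dimension four.

Second, the mixture can be found from $(p,q)$ by comparison and subtraction alone. If each move is made as large as possible, it exhausts a surplus or fills a deficit, and the last move does both. There are then at most three moves and at most seven vertices in the mixture. Equation (4) gives a weight of degree four to each of the sixteen vertices.

Third, it needs no modification under monotonicity, as shown in §5.

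## 4. Applications of the Construction

Causal quantities are included by using the mapping $\Xi^+(\tau)=(p,q,\pi)$. Let $\mathcal H^+$ and $\hat{\mathcal H}^+$ be the convex hulls of $\Xi^+(\mathcal T)$ and $\Xi^+(\hat{\mathcal T})$. As in Ramsahai (2012), intervention on $B$ is assumed to leave $\mathrm P(U)$ and $\mathrm P(C\mid B,U)$ unchanged. The average of $\pi_{cb}$ over $U$ is then the intervention probability $\mathrm P(C=c\,\|\,B=b)$.

Theorem 4 in Appendix C gives $\mathcal H^+=\hat{\mathcal H}^+$. Linear mappings commute with convex hulls, so the equality passes to every linear function of $\Xi^+$. This includes all the mappings in §5 and §6 of Ramsahai (2012).

### 4.1 Observable Constraints

For any distributions $p$ and $q$ on the cells, let

$$s_b=1-\sum_c\max(p_{cb},q_{cb})$$

be the slack in (1) for treatment $b$. By Theorem 4, $(p,q)\in\mathcal H$ if and only if $s_0,s_1\ge0$. This description is obtained with polyhedral software in Bonet (2001) and Ramsahai (2012).

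### 4.2 Bounds on the Causal Effect

Let

$$L_{cb}=\max\{p_{cb},\ q_{cb},\ p_{cb}+q_{cb}-s_{1-b}\}.$$

For $(p,q)\in\mathcal H$, Theorem 4 shows that the compatible intervention probabilities form the rectangle $L_{1b}\le\pi_{1b}\le1-L_{0b}$, $b=0,1$. The rectangle is non-empty because $\mathcal H$ is a projection of $\mathcal H^+$. The exact range of the average causal effect $\alpha=\pi_{11}-\pi_{10}$ is therefore

$$L_{11}+L_{00}-1\le\alpha\le1-L_{01}-L_{10}. \tag{6}$$

These are the bounds of Balke and Pearl (1997), and the rectangular shape was noted by Dawid (2003). Derivations by hand also exist. Richardson and Robins (2024) allow any finite number of arms and use two rounds of Fourier–Motzkin elimination, with sixteen comparisons in each. Kitagawa (2021) allows continuous outcomes and works with the maximum and minimum of the two arms. Appendix C is a short finite version of the latter approach.

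## 5. Monotonicity and the Direction of Movement

The probabilistic monotonicity assumption restricts $\mathcal T$ to $\delta_2\ge\delta_1$. Ramsahai (2012, §8) computes with the vertices left after deleting the *defiers*, which have $(\delta_1,\delta_2)=(1,0)$. Neither proof in §3 justifies this without adjustment. Rounding one coordinate can leave the restricted domain, and Equation (4) gives the defiers weight $\delta_1(1-\delta_2)$.

If $\delta_2\ge\delta_1$ then Equation (2) gives

$$p_{c0}\ge q_{c0},\qquad p_{c1}\le q_{c1},\qquad c=0,1. \tag{7}$$

Mass in Appendix B then moves only from $b=0$ to $b=1$, so no defier is used and the restricted hulls are equal. The same holds for $\Xi^+$ by Lemma 2, because this plan has $p_i+q_i-w_{ii}=\max(p_i,q_i)\le\pi_i$.

The inequalities (7) are preserved by mixing, and the plan decomposes every pair of distributions which satisfies them. They are thus the complete observable constraints under monotonicity, in agreement with Balke and Pearl (1997) and Kitagawa (2015).

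## 6. Data Analysis

The Lipid Research Clinics frequencies in Table 1 of Ramsahai (2012), in the cell order $00,01,10,11$, are

$$p=(0.919,\,0,\,0.081,\,0),\qquad q=(0.315,\,0.139,\,0.073,\,0.473).$$

This pair is outside $\mathcal V$, since the distribution of the outcome among the untreated differs between the arms. It satisfies (5), so the argument of Appendix B still applies to it directly. Here $s_0=0$, $s_1=0.388$ and $L=(0.919,\,0.139,\,0.081,\,0.473)$. The bounds (6) are $0.392\le\alpha\le0.780$, which match the published values.

## 7. Discussion

The equality $\mathcal H=\hat{\mathcal H}$ has been proved as stated in Ramsahai (2012), with no extra assumptions. The proof carries over to any finite numbers of treatments and outcomes, since cells which share a treatment still cannot change in opposite directions.

The argument does use the structure of the IV model, and it is not a proof of the mapping theorem for arbitrary multi-affine functions. Product weights remain the general tool for other graphs, including the model without the exclusion restriction in §7 of Ramsahai (2012). The constraints and bounds in §4 and §5 are known results, included to show that the same construction also replaces the polyhedral computation.

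## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $i=(c,b)$, $e_i$ | a cell and the point mass on it |
| $p$, $q$ | distributions of $(C,B)$ in arms 1 and 2 |
| $\theta_{b1}$, $\theta_{b2}$ | $\sum_c p_{cb}$ and $\sum_c q_{cb}$ |
| $\pi_{cb}$ | probability of outcome $c$ when treatment is set to $b$; always $\pi_{cb}\ge0$ and $\pi_{0b}+\pi_{1b}=1$ |
| $w_{ij}$ | mass in cell $i$ in arm 1 and cell $j$ in arm 2 |

The same letters are used before and after averaging over $U$. In Ramsahai (2012), $p_{cb}$ and $q_{cb}$ are written $\zeta_{cb.1}$ and $\zeta_{cb.2}$, with a star when they are conditional on $U$.

## Appendix B. Equality of the Convex Hulls

**Theorem 1** $\mathcal H=\hat{\mathcal H}$.

**Proof** As $\hat{\mathcal V}\subseteq\mathcal V$, it is enough to show that each $(p,q)\in\mathcal V$ lies in $\hat{\mathcal H}$. Turn $p$ into $q$ by moving mass from the cells where $p>q$ to the cells where $p<q$. If $w_{ij}$ is the mass which starts in cell $i$ and ends in cell $j$, then $(p,q)$ is the convex combination

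$$(p,q)=\sum_{i,j}w_{ij}\,(e_i,e_j).$$

The difference $p_{cb}-q_{cb}=\pi_{cb}(\theta_{b1}-\theta_{b2})$ cannot be positive for one $c$ and negative for the other, so all mass which moves changes treatment. Hence, if $w_{ij}>0$ with $i=(c,b)$ and $j=(c',b')$, the assignments

$$\delta_1=b,\qquad\delta_2=b',\qquad\eta_b=c,\qquad\eta_{b'}=c' \tag{8}$$

are consistent, and they show that $(e_i,e_j)\in\hat{\mathcal V}$. ∎

## Appendix C. Constraints and Bounds for the Binary Model

Throughout this appendix, $p$ and $q$ are arbitrary distributions on the cells.

**Lemma 2** *If an admissible plan from $p$ to $q$ has $p_i+q_i-w_{ii}\le\pi_i$ for every cell $i$, then $(p,q,\pi)\in\hat{\mathcal H}^+$.*

**Proof** Give each positive mass $w_{ij}$ the coordinates (8), and fix a treatment $b$. The mass on which $\eta_b$ has been set to $c$ is the mass which starts or ends in $i=(c,b)$, namely $p_i+q_i-w_{ii}$. By assumption this is at most $\pi_{cb}$.

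On the mass where $\eta_b$ has not been set, its value does not affect $\Xi$. Since $\pi_{0b}+\pi_{1b}=1$, that mass can be divided so that $\eta_b=c$ on a total mass of exactly $\pi_{cb}$, for both values of $c$. Doing this for $b=0,1$ gives a distribution on $\hat{\mathcal T}$ under which $\Xi^+$ has mean $(p,q,\pi)$. ∎

**Lemma 3** *Suppose that $0\le\ell_i\le\min(p_i,q_i)$ for every cell and that $\ell_{0b}+\ell_{1b}\le s_{1-b}$ for $b=0,1$. Then there is an admissible plan from $p$ to $q$ with $w_{ii}\ge\ell_i$ for every cell.*

**Proof** Let $M_b=\sum_c\min(p_{cb},q_{cb})$ and $\kappa_b=\theta_{b1}+\theta_{b2}-1$, so that $\kappa_{1-b}=-\kappa_b$. The identity $\max(x,y)=x+y-\min(x,y)$ gives

$$s_{1-b}=M_{1-b}+\kappa_b. \tag{9}$$

Put $n_b=\min(M_b,s_{1-b})$. Since $\ell_{0b}+\ell_{1b}\le n_b\le M_b$, there are numbers $d_i$ with $\ell_i\le d_i\le\min(p_i,q_i)$ and $d_{0b}+d_{1b}=n_b$. Leave mass $d_i$ in cell $i$.

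By Equation (9), $n_{1-b}=\min(M_{1-b},M_b-\kappa_b)=n_b-\kappa_b$. Equivalently,

$$\theta_{b1}-n_b=\theta_{1-b,2}-n_{1-b}.$$

So the mass of $p-d$ on treatment $b$ equals the mass of $q-d$ on treatment $1-b$. Moving the former onto the latter, for $b=0,1$, completes an admissible plan. ∎

**Theorem 4** *The pair $(p,q)$ lies in $\mathcal H$ if and only if $s_0,s_1\ge0$. Moreover,*

$$\mathcal H^+=\hat{\mathcal H}^+=\{(p,q,\pi):\ \pi_{cb}\ge L_{cb}\text{ for all }c,b\}.$$

**Proof** At a point $\Xi^+(\tau)$, Equation (2) gives

$$s_{1-b}=\min(\theta_{b1},\theta_{b2})\ge\min(p_{cb},q_{cb})\ge0,$$

and so $L_{cb}=\max(p_{cb},q_{cb})\le\pi_{cb}$. Each $s_b$ is concave and each $L_{cb}$ is convex in $(p,q)$. Therefore $s_b\ge0$ on $\mathcal H$ and $\pi_{cb}\ge L_{cb}$ on $\mathcal H^+$.

Conversely, if $s_0,s_1\ge0$ then Lemma 3 with $\ell=0$ gives an admissible plan. By (8), $(p,q)\in\hat{\mathcal H}\subseteq\mathcal H$.

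Finally, suppose that $\pi_{cb}\ge L_{cb}$ for all $c,b$, and put $\ell_i=(p_i+q_i-\pi_i)_+$. From $\pi_i\ge\max(p_i,q_i)$ it follows that $\ell_i\le\min(p_i,q_i)$ and $s_0,s_1\ge0$. The sum $\ell_{0b}+\ell_{1b}$ is at most $s_{1-b}$ in each possible case.

- If neither term is positive, the sum is $0$.
- If only $\ell_{cb}$ is positive, the bound follows from $\pi_{cb}\ge L_{cb}$.
- If both are positive, the sum is $\kappa_b$ and Equation (9) applies.

Lemma 3 now gives an admissible plan with $w_{ii}\ge p_i+q_i-\pi_i$. Lemma 2 then gives $(p,q,\pi)\in\hat{\mathcal H}^+\subseteq\mathcal H^+$. ∎
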